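# IDENTIFYING ASYMMETRIC BIDDERS FROM TWO ANONYMOUS BIDS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask what the two highest bids in a second-price auction reveal about asymmetric independent private values when no identity is recorded and the number of bidders is unknown. For generic value distributions with smooth positive densities, the two bids identify the number of bidders and the distribution of every bidder who is alone in her type. They identify the whole market, and hence every marginal revenue curve, if and only if at most one type has more than one bidder. With two pairs of identical bidders, Heron's formula yields a continuum of observationally equivalent markets, whose optimal profits can differ. A third anonymous bid, or knowledge of the number of types, restores identification. When the number of types is known, a linear regression and an eigendecomposition estimate all value distributions at the square-root rate. We also extend identification to correlated participation.

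## 1. Introduction

Records of online auctions often show the highest bid and the price, but neither who bid nor how many bidders were present. Coey et al. (2018) observe that these two numbers are enough to compute an optimal common reserve price. To recover the bidder-specific marginal revenue curves behind the Myerson (1981) auction, they also require the winner's identity. The requirement looks unavoidable, since two anonymous numbers would otherwise have to separate an unknown number of unknown distributions. We show that it can usually be dropped.

Given that the second highest bid is low, the winner is unusually likely to be a bidder whose value is rarely low. Varying the second highest bid therefore changes the weights on the possible winners, much as an instrument would. Moreover, each bidder's weight is proportional to the reciprocal of her own distribution function. This link between weights and components drives our results.

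Our main result concerns markets with finitely many bidder types whose distributions are generic. We compare such a market with *every* other finite independent private values market, generic or not, and of any size. The two highest bids identify the number of bidders and each type that occurs only once. If at most one type is repeated, they identify everything. This covers markets of all-distinct bidders, as well as markets in which several distinct bidders face a symmetric fringe.

The restriction on repeated types is sharp. A market with two strong and two weak bidders, whose densities are comparable, has the same distribution of top two bids as a continuum of other markets. Even the profit from the optimal auction can differ across them. We show that the third highest bid removes this ambiguity, as does knowledge of the number of types. In the latter case we give a closed-form estimator. It delivers type-specific reserve prices at the cube-root rate that Coey et al. (2018) obtain for a common reserve.

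The closest earlier result is due to Lamy (2012), who identifies the asymmetric model from anonymous data when all bids are observed. For generic markets we reduce this requirement to two or three bids, however many bidders there are. Nonparametric point identification from incomplete bids has relied on identities. Athey and Haile (2002) and Komarova (2013) use the price and the winner's identity. Cho et al. (2024) use the top two bids and the winner's identity, and also allow additive unobserved heterogeneity. Without identities, Coey et al. (2017) bound revenue and surplus, and Tang and Wang (2026) design robust auctions from a single order statistic. Espín-Sánchez et al. (2025) study identification from order statistics when distributions are powers of a common one.

We also draw on work on symmetric bidders. Song (2004) conditions on a lower bid to eliminate the unknown number of bidders. Mbakop (2021) and Luo and Xiao (2023) identify finite auction-level heterogeneity from several order statistics or with an instrument. The separable form of the distribution of consecutive order statistics is central to the latter paper, and recovering latent components by diagonalization follows Hu (2008). Our main proof uses the analytic center of a polytope (Sonnevend 1986) and a boundary argument of the kind familiar from interior-point methods.

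## 2. Anonymous Bid Data

Bidders have independent private values in $[0,\bar\omega]$ and bid truthfully in a second-price auction with no reserve. A *market* is a finite unordered list of their distribution functions. Each is continuous on $[0,\bar\omega]$, positive on $(0,\bar\omega]$, and not identically one. An atom at zero is allowed. The true market has distinct *types* $F_1,\dots,F_T$, with $n_t\geq1$ bidders of type $t$ and $n=\sum_t n_t$ bidders in all. None of these objects is known.

Let $V^{(k)}$ be the $k^{th}$ highest value, with missing bids recorded as zero. Two markets are *equivalent* if they generate the same distribution of $(V^{(1)},V^{(2)})$. A market is *identified* if no other market is equivalent to it.

For $0<x\leq y\leq\bar\omega$, define
$$H(x)=\Pr(V^{(1)}\leq x),\qquad S(x,y)=\Pr(V^{(2)}\leq x,\ V^{(1)}>y),\qquad K(x,y)=\frac{S(x,y)}{H(x)}.$$
The event defining $S$ occurs when one value exceeds $y$ and all others are at most $x$. Hence
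$$H(x)=\prod_t F_t(x)^{n_t},\qquad K(x,y)=\sum_t n_t\,\frac{1-F_t(y)}{F_t(x)}.\tag{1}$$

To compare the true market with a rival of another size, we pad both lists to a common length $m>n$ with *null* bidders, whose distribution function is $F_0\equiv1$. Write $n_0=m-n$, and let $G_1,\dots,G_m$ be the padded rival list. In the rival market,
$$\Pr(V^{(2)}\leq x,\ V^{(1)}\leq y)=\Big(\prod_iG_i(x)\Big)\Big(1-m+\sum_i\frac{G_i(y)}{G_i(x)}\Big).$$
These probabilities determine the joint distribution, which gives the following.

**Observation 1.** *The two markets are equivalent if and only if, for all $0<x\leq y\leq\bar\omega$,*
$$\prod_{i=1}^mG_i(x)=\prod_{t=0}^TF_t(x)^{n_t},\tag{2}$$
$$\sum_{i=1}^m\frac{G_i(y)}{G_i(x)}=\sum_{t=0}^Tn_t\frac{F_t(y)}{F_t(x)}.\tag{3}$$

**Remarks.** Atoms at zero represent independent random participation, so the number of active bidders may vary across auctions. Auctions with no bids must be counted in the data. A bidder's participation probability does not affect her marginal revenue $MR_t(v)=v-(1-F_t(v))/f_t(v)$, in the terminology of Bulow and Roberts (1989).

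Anonymous data can identify a list of distributions but cannot attach names to them. The list determines the marginal revenue curves and the optimal profit. Applying different rules to named bidders requires outside information, such as their ranking by strength. Deb and Pai (2017) study implementations whose rules do not use names.

## 3. Identification of Value Distributions

We first show what the two bids identify and then where they fail. Proofs are collected in the Appendix.

3.1. **Generic Markets.** Our assumption restricts only the true market.

**Assumption 1.** *There is $\eta\in(0,\bar\omega]$ such that no nonzero polynomial vanishes at $(F_1(v),\dots,F_T(v))$ for all $v$ in a nonempty open subinterval of $(0,\eta)$.*

With one type, this says that $F_1$ is strictly increasing near zero. It holds for $F_t=F^{\lambda_t}$ when $F$ is strictly increasing and the exponents are linearly independent over the rationals. It is also generic.

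**Proposition 1.** *Fix $k\geq1$ and the atoms $F_t(0)$. Among $T$-tuples of $C^k$ distribution functions with positive densities on $[0,\bar\omega]$, Assumption 1 holds on a dense $G_\delta$ set in the $C^k$ topology.*

**Theorem 1.** *Under Assumption 1, every equivalent market has exactly $n$ bidders and contains each $F_t$ with $n_t=1$. It coincides with the true market if any one of the following holds:*

*(i) at most one of $n_1,\dots,n_T$ exceeds one;*

*(ii) it has at most $T$ types;*

*(iii) it also generates the true distribution of $(V^{(1)},V^{(2)},V^{(3)})$.*

The difficulty is that a rival's distributions need not be linear combinations of the true ones, because terms on the left of (3) can cancel. The proof shows instead that the vector $(G_i(v))_i$ maximizes the product of its coordinates over a polytope indexed by $(F_t(v))_t$. By (2) and Assumption 1, the maximized product is a monomial in the index, even at indices that the data never reach. The exponent $n_t$ then counts the coordinates that vanish as the $t^{th}$ index tends to zero. When that count is one, the vanishing coordinate is the true bidder.

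3.2. **Two Pairs of Identical Bidders.** Suppose that types 1 and 2 are both repeated. For $\lambda>0$, regard $a=F_1$ and $b=\lambda F_2$ as the legs of a right triangle with hypotenuse $c=\sqrt{a^2+b^2}$. The four factors in Heron's formula for its area are
$$h_1=a+b+c,\qquad h_2=a+b-c,\qquad h_3=c+a-b,\qquad h_4=c-a+b.\tag{4}$$
Replace two bidders of each type by four bidders with distributions $G_k=h_k/h_k(\bar\omega)$.

**Theorem 2.** *Suppose $n_1,n_2\geq2$, and label the types so that $F_1(0)\geq F_2(0)$. Suppose $F_1$ and $F_2$ are absolutely continuous on $[0,\bar\omega]$, with $\kappa^{-1}f_1\leq f_2\leq\kappa f_1$ for some $\kappa\geq1$. For all small $\lambda>0$, the replacement gives an equivalent market. There is a continuum of distinct such markets, and they converge uniformly to the true one as $\lambda\to0$.*

Together, the theorems characterize identification.

**Corollary 1.** *Suppose Assumption 1 holds and the types have continuous positive densities on $[0,\bar\omega]$. The two highest anonymous bids identify the market if and only if at most one type is repeated. The three highest always identify it.*

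The failure matters for auction design. Let $v_0$ be the seller's value, and call a market *regular* if its marginal revenue curves are increasing.

**Proposition 2.** *Let $\bar\omega=1$ and $0\leq v_0<1$. There are two equivalent regular markets, one satisfying Assumption 1, in which the optimal auction earns different expected profits.*

The construction also shows that Assumption 1 cannot simply be omitted. Take $\bar\omega=1/2$, $a=1+v$ and $b=2v/(1-v)$ in (4). Then
$$h_1=\frac{2(1+v)}{1-v},\qquad h_2=2v,\qquad h_3=2,\qquad h_4=\frac{2v(1+v)}{1-v}.$$
The third bidder is null, so a market with three distinct bidders is equivalent to a market with four bidders.

## 4. Computing Type-Specific Reserve Prices

We now take $T$ as known. Under Assumption 1, it is the largest rank of a matrix $[K(x_k,y_l)]$ with every $x_k$ below every $y_l$. The multiplicities are unknown and unrestricted.

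Choose positive grid points $x_1,\dots,x_T$, then higher points $z_1,\dots,z_Q$, then still higher points $y_1,\dots,y_T$. Let $\bar z=\max_qz_q$, and define the observable arrays
$$C=[K(x_k,y_l)]_{k,l},\qquad\alpha(z)=(K(x_k,z))_k,\qquad\beta(z)=(K(z,y_l))_l.$$

**Assumption 2.** *The matrix $C$ is nonsingular. The constant and the $T^2$ products $\beta_l(z)\alpha_k(z)$ are linearly independent on $\{z_1,\dots,z_Q\}$. The numbers $F_t(y_1)$ are distinct.*

This is a finite condition, and it is stable under small changes in the distributions. For $y\geq\bar z$, consider the linear regression across the points $z_q$
$$K(z_q,y)=\gamma(y)+\beta(z_q)'M(y)\alpha(z_q),\tag{5}$$
with intercept $\gamma(y)$ and $T\times T$ coefficient matrix $M(y)$.

**Observation 2.** *Under Assumption 2, regression (5) fits exactly. With $X=[1/F_t(x_k)]_{k,t}$, its coefficients satisfy*
$$CM(y)=X\operatorname{diag}\big(1-F_t(y)\big)X^{-1},\qquad\gamma(y)=\sum_tn_t\big(1-F_t(y)\big).\tag{6}$$
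*Under Assumption 1, every open subinterval of $(0,\eta)$ contains a grid satisfying Assumption 2.*

Thus the types' demand curves are eigenvalues, and market demand is the intercept.

Given $J$ independent auctions, replace $H$ and $S$ by sample frequencies and fit (5) by least squares. Let $\hat\Pi_t$ be the spectral projections of $\hat C\hat M(y_1)$, and set
$$1-\hat F_t(y)=\operatorname{tr}\big(\hat\Pi_t\hat C\hat M(y)\big),\qquad y\geq\bar z.$$
With $\hat Y=[1-\hat F_t(y_l)]_{l,t}$, obtain $(\hat n_t)_t$ by rounding $\hat Y^{-1}(\hat\gamma(y_l))_l$. For $v<\bar z$, set $\hat F_t(v)=\hat n_t/(\hat Y^{-1}\hat\beta(v))_t$.

The Myerson reserve $r_t^*$ for type $t$ maximizes $R_t(r)=(r-v_0)(1-F_t(r))$. Let $\hat r_t$ maximize $\hat R_t(r)=(r-v_0)(1-\hat F_t(r))$ over $[\bar z,\bar\omega]$ to within $1/J$.

**Theorem 3.** *Under Assumption 2, after relabeling, $\Pr(\hat n_t=n_t)\to1$ and, for every $\underline v>0$,*
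$$\sup_{v\geq\underline v}|\hat F_t(v)-F_t(v)|=O_p(J^{-1/2}).$$
*Suppose also that $r_t^*\geq\bar z$, and that on $[\bar z,\bar\omega]$ all types are Lipschitz and $R_t(r_t^*)-R_t(r)\geq c_0(r-r_t^*)^2$ for some $c_0>0$. Then $\hat r_t-r_t^*=O_p(J^{-1/3})$.*

For $y\geq\bar z$ the estimator has the form
$$1-\hat F_t(y)=\sum_q\hat w_{tq}\hat S(z_q,y),\tag{7}$$
with weights that do not depend on $y$. It reweights each auction according to its price, and this takes the place of selecting the auctions won by type $t$. The rates are for a fixed market. The regression may be poorly conditioned when types are numerous or similar, and we make no claim about small samples.

## 5. Correlated Participation Case

Online bidders may arrive in groups or avoid one another. Suppose now that there are $n$ distinct potential bidders with $F_i(0)=0$. The unobserved set $A\subseteq\{1,\dots,n\}$ of participants is drawn independently of values, with arbitrary probabilities $\mu(A)$. Call the model *admissible* if $F_1,\dots,F_n$ satisfy Assumption 1 and $\mu(\{1,\dots,n\})>0$.

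**Theorem 4.** *Among admissible models, the distribution of $(V^{(1)},V^{(2)})$ identifies $n$, every $F_i$, and all $2^n$ probabilities $\mu(A)$, up to a common relabeling of bidders.*

Unlike Theorem 1, this result requires the rival model to satisfy the assumptions as well.

## 6. Conclusion

For generic markets, the anonymous data that identify an optimal common reserve also identify the marginal revenue curves of the optimal auction, unless two types are repeated. In that case one more anonymous bid, or the number of types, suffices. The arguments rely on independent values and on observing the highest bid. We have not treated ascending auctions in which that bid is hidden.

## References

Athey, S. and Haile, P. A. (2002). Identification of standard auction models. *Econometrica*, 70(6):2107–2140.

Bulow, J. and Roberts, J. (1989). The simple economics of optimal auctions. *Journal of Political Economy*, 97(5):1060–1090.

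Cho, J., Luo, Y., and Xiao, R. (2024). Deconvolution from two order statistics. *Quantitative Economics*, 15(4).

Coey, D., Larsen, B., Sweeney, K., and Waisman, C. (2017). Ascending auctions with bidder asymmetries. *Quantitative Economics*, 8(1):181–200.

Coey, D., Larsen, B., Sweeney, K., and Waisman, C. (2018). The simple empirics of optimal online auctions. Working paper.

Deb, R. and Pai, M. M. (2017). Discrimination via symmetric auctions. *American Economic Journal: Microeconomics*, 9(1):275–314.

Espín-Sánchez, J.-A., Hodgson, C., and O'Neill, K. (2025). Order statistics as finite mixtures. Working paper.

Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. *Journal of Econometrics*, 144(1):27–61.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, 18(1):191–219.

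Komarova, T. (2013). A new approach to identifying generalized competing risks models with application to second-price auctions. *Quantitative Economics*, 4(2):269–328.

Lamy, L. (2012). The econometrics of auctions with asymmetric anonymous bidders. *Journal of Econometrics*, 167(1):113–132.

Luo, Y. and Xiao, R. (2023). Identification of auction models using order statistics. arXiv:2205.12917.

Mbakop, E. (2021). Identification of auctions with incomplete bid data in the presence of unobserved heterogeneity. Working paper.

Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73.

Song, U. (2004). Nonparametric estimation of an eBay auction model with an unknown number of bidders. Working paper, University of British Columbia.

Sonnevend, G. (1986). An "analytical centre" for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming. In *System Modelling and Optimization*. Springer.

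Tang, Z. G. and Wang, S. (2026). Robust mechanism design with anonymous information. arXiv:2602.20429.

## Appendix A. Proofs

### A.1. Proof of Proposition 1.

*Proof.* The tuples form an open subset of a closed affine subspace of a Banach space, and so form a Baire space. Fix a degree $d$ and an open interval $I\subset(0,\bar\omega)$ with rational endpoints. The monomials of degree at most $d$ in $F_1,\dots,F_T$ are linearly independent on $I$ exactly when some square matrix of their values at points of $I$ is nonsingular. This is an open condition.

It is also dense. For fixed distinct points $v_l\in I$, the determinant is a nonzero polynomial in the numbers $F_t(v_l)$, and small smooth bumps move these numbers independently. Intersecting over all $d$ and $I$ proves the claim. □

### A.2. Proof of Theorem 1.

Let $G_1,\dots,G_m$ be a padded equivalent market, and write $g=(G_1,\dots,G_m)$ and $p=(F_0,\dots,F_T)$. Fix $\epsilon\in(0,\eta)$ so small that any two distinct functions in these lists differ somewhere on $[\epsilon,\bar\omega]$.

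Among the nonempty open subintervals of $(0,\epsilon)$, choose one on which the span $U$ of the vectors $g(v)$ has the least dimension. Inside it choose open intervals $I^-<I<I^+$. By minimality, $g$ spans $U$ on each of them.

By Assumption 1, the functions $n_t/F_t$, $0\leq t\leq T$, are linearly independent on $I^-$. We can therefore solve (3) for $p(y)$ using $T+1$ suitable points $x\in I^-$. This gives a linear map $L=(L_0,\dots,L_T):\mathbb R^m\to\mathbb R^{T+1}$ with
$$p(y)=Lg(y)\qquad\text{for all }y\geq\inf I.\tag{8}$$
Since $F_0,\dots,F_T$ are linearly independent on $I$, we have $L(U)=\mathbb R^{T+1}$. Letting $y$ range over $I^+$ in (3) gives
$$\sum_i\frac{u_i}{G_i(x)}=\sum_t\frac{n_tL_tu}{F_t(x)}\qquad\text{for all }u\in U,\ x\in I.\tag{9}$$

Let $\mathcal C=U\cap\mathbb R^m_{\geq0}$ and $\Omega=L(U\cap\mathbb R^m_{>0})$. Then $\Omega$ is an open convex cone containing $p(I)$. Fixing one $x$ in (9) yields a constant $B$ such that
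$$\sum_iu_i\leq B\|Lu\|\qquad\text{for all }u\in\mathcal C.\tag{10}$$

For $q\in\Omega$, let $u^*(q)$ maximize $\prod_iu_i$ over the compact set $\{u\in\mathcal C:Lu=q\}$. The maximizer is positive. By strict concavity of $\sum_i\log u_i$, it is the unique positive feasible point satisfying
$$\sum_ik_i/u_i=0\qquad\text{for all }k\in U\cap\ker L.$$
Thus $u^*$ is semialgebraic and positively homogeneous of degree one. It is real analytic by the implicit function theorem, since $\sum_i\log u_i$ has a negative definite Hessian. By (8) and (9),
$$u^*(p(x))=g(x)\qquad\text{for }x\in I.\tag{11}$$

**Lemma 1.** *A real analytic, semialgebraic, positively homogeneous function on $\Omega$ that vanishes on $p(I)$ vanishes identically.*

*Proof.* Restrict the function to the slice $\{q\in\Omega:q_0=1\}$, an open convex subset of $\mathbb R^T$ containing $p(I)$. If the restriction is nonzero, analyticity implies that its zero set has empty interior. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial, which contradicts Assumption 1. So the function vanishes on the slice. By homogeneity it vanishes on an open set, and by analyticity on all of $\Omega$. □

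**Lemma 2.** *We have $\Omega=\mathbb R^{T+1}_{>0}$ and $L(\mathcal C)=\mathbb R^{T+1}_{\geq0}$, and*
$$\prod_iu_i^*(q)=\prod_{t=0}^Tq_t^{n_t}\qquad\text{on }\Omega.\tag{12}$$

*Proof.* Both sides of (12) have degree $m$, and they agree on $p(I)$ by (2) and (11). Lemma 1 gives (12).

The left side is positive and every $n_t\geq1$, so no coordinate vanishes on $\Omega$. Since $\Omega$ is convex and contains $p(I)$, it lies in the open orthant. As $\mathcal C$ is the closure of its positive points, $L(\mathcal C)$ lies in the closed orthant.

Suppose $q^k\in\Omega$ and $q^k\to q$. By (10), a subsequence of $u^*(q^k)$ converges to some $u\in\mathcal C$ with $Lu=q$. If $q$ is positive, (12) shows that $u$ is positive, so $q\in\Omega$. Hence $\Omega$ is both open and closed in the open orthant, and equals it. The same limit argument now shows that every $q\geq0$ belongs to $L(\mathcal C)$. □

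For $0\leq t\leq T$, define
$$Z_t=\{i:\ u_i=0\text{ for every }u\in\mathcal C\text{ with }L_tu=0\}.$$
With $t$ fixed, let $q^\delta$ have coordinate $t$ equal to $\delta$ and all other coordinates equal to one.

**Lemma 3.** *(a) $|Z_t|=n_t$.*

*(b) For $i\notin Z_t$, $u_i^*(q^\delta)$ is bounded away from zero on $0<\delta\leq1$.*

*(c) There are $c_i>0$ such that $L_tu=\sum_{i\in Z_t}c_iu_i$ for all $u\in U$.*

*Proof.* The polyhedral cone $\mathcal C$ has finitely many generators. On each, $L_tu\geq0$, and $L_tu=0$ forces $u_i=0$ for $i\in Z_t$. So for some $\theta>0$,
$$\theta\sum_{i\in Z_t}u_i\leq L_tu\qquad\text{on }\mathcal C.\tag{13}$$
By (13) and (10), $u_i^*(q^\delta)=O(\delta)$ for $i\in Z_t$, and $u_i^*(q^\delta)=O(1)$ for all $i$.

For each $i\notin Z_t$ choose a vector in $\mathcal C\cap\ker L_t$ with positive $i^{th}$ coordinate, and let $\bar u$ be their sum. For small $\sigma>0$ we have $q^0-\sigma L\bar u\geq0$, so by Lemma 2 this vector equals $Lu'$ for some $u'\in\mathcal C$. Then $u^0=\sigma\bar u+u'$ lies in $\mathcal C$, satisfies $Lu^0=q^0$, and is positive exactly outside $Z_t$.

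The vector $(1-\delta)u^0+\delta u^*(q^1)$ is feasible for $q^\delta$, and its coordinate product is at least a positive constant times $\delta^{|Z_t|}$. With the upper bounds above, the maximal product has exact order $\delta^{|Z_t|}$. By (12) it equals $\delta^{n_t}$, proving (a). Since the product attains the order of the product of the upper bounds, each coordinate attains the order of its own bound. This proves (b).

By (13) and Farkas' lemma, there are $d_i\geq0$ with
$$L_tu-\theta\sum_{i\in Z_t}u_i=\sum_id_iu_i\qquad\text{on }U.$$
Evaluating at $u^0$ gives $d_i=0$ for $i\notin Z_t$, which proves (c). □

*Proof of Theorem 1.* Suppose that $t=0$ or $n_t=1$. By (8) and Lemma 3(c), $F_t=\sum_{i\in Z_t}c_iG_i$ on $I$. If $n_t=1$, the sum has one term. If $t=0$, a positive combination of nondecreasing functions is constant, so each of them is constant. In both cases there are $\gamma_i>0$ with $G_i=\gamma_iF_t$ on $I$ for all $i\in Z_t$. Since $g(I)$ spans $U$, it follows that $u_i=\gamma_iL_tu$ on $U$. Hence $u_i^*(q)=\gamma_iq_t$ for $i\in Z_t$.

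Fix $y\geq\epsilon$. By (3), (11) and Lemma 1,
$$\sum_i\frac{G_i(y)}{u_i^*(q)}=\sum_{s=0}^T\frac{n_sF_s(y)}{q_s}\qquad\text{for all positive }q.$$
Set $q=q^\delta$, multiply by $\delta$, and let $\delta\to0$. Lemma 3(b) gives
$$\sum_{i\in Z_t}G_i(y)/\gamma_i=n_tF_t(y).$$

If $n_t=1$, taking $y=\bar\omega$ shows that $\gamma_i=1$. So $G_i=F_t$ on $[\epsilon,\bar\omega]$, and hence everywhere by the choice of $\epsilon$.

If $t=0$, then each $\gamma_i\leq1$, while taking $y=\bar\omega$ gives $\sum_{i\in Z_0}1/\gamma_i=n_0=|Z_0|$. So each $\gamma_i=1$. These $G_i$ equal one on $I$, hence on $[\epsilon,\bar\omega]$, and are therefore null. Conversely, a null bidder $i$ satisfies $u_i=L_0u$ on $U$ and so belongs to $Z_0$. The rival thus has exactly $m-n_0=n$ bidders who are not null. This proves the first assertion.

*Case (i).* Delete the null bidders and the unrepeated types from both lists. If any bidders remain, there are $k$ on each side, and the true ones share a distribution $F$. Equations (2) and (3), with $y=\bar\omega$, say that the remaining $k$ numbers $1/G_i(x)$ have both geometric and arithmetic mean $1/F(x)$. So they all equal $1/F(x)$.

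*Cases (ii) and (iii).* Let $x=\inf I$ and $U^+=\operatorname{span}\{g(y):y\geq x\}$. We first show that $L$ is injective on $U^+$. In case (ii), $g$ has at most $T+1$ distinct coordinates, so $\dim U^+\leq T+1$. Since $L(U^+)=\mathbb R^{T+1}$, injectivity follows.

In case (iii), fix $y,z\geq x$. Count the ordered pairs of distinct bidders whose values lie in $(x,y]$ and $(x,z]$, respectively, while all other values are at most $x$. This count is a function of the top three bids. With $\xi_i(y)=G_i(y)/G_i(x)-1$, its mean in the rival market is
$$H(x)\Big[\sum_i\xi_i(y)\sum_i\xi_i(z)-\sum_i\xi_i(y)\xi_i(z)\Big].$$
Equating this with the corresponding true mean and using (3) gives
$$\sum_i\frac{G_i(y)G_i(z)}{G_i(x)^2}=\sum_tn_t\frac{F_t(y)F_t(z)}{F_t(x)^2}.$$
By (8) and bilinearity,
$$\sum_i\frac{u_i^2}{G_i(x)^2}=\sum_t\frac{n_t(L_tu)^2}{F_t(x)^2}\qquad\text{on }U^+.$$
So $Lu=0$ implies $u=0$ on $U^+$.

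In either case, (8) now gives linear forms $\ell_i$ with $G_i=\ell_i(p)$ on $[x,\bar\omega]$. By (2), Assumption 1 and homogeneity, $\prod_i\ell_i(q)=\prod_tq_t^{n_t}$ as polynomials. By unique factorization, exactly $n_t$ of the forms are multiples of $q_t$. Evaluating at $\bar\omega$ shows that each multiple is one. The lists therefore agree on $[\epsilon,\bar\omega]$, and so everywhere. □

### A.3. Proof of Theorem 2.

*Proof.* The $h_k$ are continuous, and they are positive on $(0,\bar\omega]$ by the triangle inequality. The hypotheses give $F_2\leq\kappa F_1$, so
$$1-\frac ac=\frac{b^2}{c(c+a)}\leq\frac{\lambda^2\kappa^2}{2}.$$
Almost everywhere $c'=(aa'+bb')/c$, which shows that $h_1'\geq0$ and $h_2'\geq0$. For $\lambda\leq\kappa^{-3}$ we also have
$$h_3'\geq f_1-\lambda f_2\geq0,\qquad h_4'\geq\lambda f_2-\tfrac12\lambda^2\kappa^2f_1\geq0.$$
So the $G_k$ are distribution functions. Since $0\leq c-a\leq\lambda^2\kappa/2$, we have $G_1,G_3\to F_1$ and $G_2,G_4\to F_2$ uniformly as $\lambda\to0$. In particular, none is null for small $\lambda$.

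Direct multiplication gives $h_1h_2=h_3h_4=2ab$. Hence $G_1G_2G_3G_4=F_1^2F_2^2$, which gives (2). Write a tilde for evaluation at $y$ and no tilde for evaluation at $x$. Then
$$\tilde h_1h_2+\tilde h_2h_1=2(\tilde a+\tilde b)(a+b)-2\tilde cc,$$
$$\tilde h_3h_4+\tilde h_4h_3=2\tilde cc-2(\tilde a-\tilde b)(a-b).$$
Adding and dividing by $2ab$ gives
$$\sum_{k=1}^4\frac{\tilde h_k}{h_k}=2\frac{\tilde a}{a}+2\frac{\tilde b}{b}.$$
The other bidders are unchanged, so (3) holds.

Finally, choose $v>0$ with $\rho=F_2(v)/F_1(v)\neq1$. With $\phi(s)=1+s+\sqrt{1+s^2}$, we have $G_1(v)/F_1(v)=\phi(\lambda\rho)/\phi(\lambda)$. Its derivative in $\lambda$ at zero is $(\rho-1)/2\neq0$. Thus $G_1$ ranges over a continuum of functions. Each market is a finite list, so there is a continuum of distinct markets. □

### A.4. Proof of Proposition 2.

*Proof.* We use the result of Myerson (1981) that, when zero values receive zero utility, expected profit equals the expectation of the winner's marginal revenue, with $v_0$ counted if there is no sale. In a regular market the optimum maximizes this quantity pointwise.

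Take two bidders with $F_1(v)=(1+v)/2$ and two with $F_2(v)=v$. Every marginal revenue curve is $2v-1$, so a second-price auction with reserve $(1+v_0)/2$ is optimal. Its profit depends only on the top two bids, and is therefore the same in the rivals of Theorem 2.

Because $a\geq1/2$, the $G_k$ are smooth and converge in $C^2$ to $F_1$ or $F_2$. Fix $\lambda$ so small that their densities are positive and their marginal revenues have positive derivatives. The function $c$ is strictly convex, so $G_1$ is strictly convex and $G_2$ is strictly concave. Hence $1-G_1$ and $1-G_2$ are not proportional on any interval.

The marginal revenues of these two bidders therefore differ at points arbitrarily close to one, where both exceed $v_0$. By continuity, with positive probability the second-price auction sells to a bidder who does not have the highest marginal revenue. The rival's optimal profit is thus strictly larger.

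With $\lambda$ fixed, positive densities, regularity and the strict profit gap all persist under small $C^2$ perturbations of $(F_1,F_2)$. By Proposition 1, one such perturbation satisfies Assumption 1. □

### A.5. Proofs of Observation 2 and Theorem 3.

*Proof of Observation 2.* Write $\bar F_t=1-F_t$, $N=\operatorname{diag}(n_t)$ and $Y=[\bar F_t(y_l)]_{l,t}$. By (1),
$$C=XNY',\qquad\alpha(z)=XN\,(\bar F_t(z))_t,\qquad\beta(z)=YN\,(1/F_t(z))_t.\tag{14}$$
So $X$ and $Y$ are nonsingular. Since $1/F_t=1+\bar F_t/F_t$,
$$K(z,y)=\sum_tn_t\bar F_t(y)+\sum_tn_t\bar F_t(y)\frac{\bar F_t(z)}{F_t(z)}.$$
This is (5) with $M(y)=(Y')^{-1}N^{-1}\operatorname{diag}(\bar F_t(y))X^{-1}$, which gives (6). The rank condition makes the coefficients unique.

Now impose Assumption 1. On any open subinterval of $(0,\eta)$, each of the families
$$\{1/F_t\},\qquad\{\bar F_t\},\qquad\{1\}\cup\{\bar F_t/F_s\}_{s,t}$$
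is linearly independent. For the last family, a linear relation would be an identity of Laurent polynomials. The monomial $F_t/F_s$ with $s\neq t$ occurs in only one term, so those coefficients vanish. Each $1/F_s$ then occurs in only one remaining term, so the other coefficients vanish too.

Choose the $x_k$, $z_q$ and $y_l$ in three successive subintervals so that the three evaluation matrices have full column rank. The point $y_1$ can be chosen first, where the nonzero polynomial $\bar F_1\prod_{s<t}(F_s-F_t)$ does not vanish. By (14), Assumption 2 holds. □

*Proof of Theorem 3.* Quadrants form a VC class, so $\hat H$ and $\hat S$ converge uniformly at rate $J^{-1/2}$. So does $\hat K(x,y)$, for $x$ bounded away from zero.

Least squares is smooth at a design of full column rank. Spectral projections are real and smooth near a real matrix with distinct real eigenvalues. Hence (7) holds with $\hat w_{tq}-w_{tq}=O_p(J^{-1/2})$, where by (6) the population weights satisfy $\bar F_t(y)=\sum_qw_{tq}S(z_q,y)$. This proves the uniform rate on $[\bar z,\bar\omega]$.

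Since $(\gamma(y_l))_l=Y(n_t)_t$, rounding recovers the multiplicities with probability tending to one. The last equation in (14) then gives the rate on $[\underline v,\bar z)$.

Uniform convergence implies that $d=|\hat r_t-r_t^*|\xrightarrow{p}0$. Let $D_q(r)=\hat S(z_q,r)-S(z_q,r)$. Then
$$\hat R_t(r)-R_t(r)=(r-v_0)\sum_q\big[(\hat w_{tq}-w_{tq})S(z_q,r)+\hat w_{tq}D_q(r)\big].$$
Each $S(z_q,\cdot)$ is Lipschitz on $[\bar z,\bar\omega]$. Comparing $\hat r_t$ with $r_t^*$ therefore gives, for a constant $B'$ and with probability tending to one,
$$c_0d^2\leq J^{-1}+O_p(J^{-1/2})\,d+B'\max_q|D_q(\hat r_t)-D_q(r_t^*)|.$$

For $|r-r_t^*|\leq\delta$, the functions
$$\mathbb 1(V^{(2)}\leq z_q)\big[\mathbb 1(V^{(1)}>r)-\mathbb 1(V^{(1)}>r_t^*)\big]$$
belong to a fixed VC class and have an envelope with second moment $O(\delta)$. For such classes, Lemma 4.1 of Kim and Pollard (1990) gives, for every $\varepsilon>0$,
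$$|D_q(r)-D_q(r_t^*)|\leq\varepsilon(r-r_t^*)^2+O_p(J^{-2/3})$$
uniformly near $r_t^*$. Taking $\varepsilon=c_0/(2B')$ yields $d=O_p(J^{-1/3})$. □

### A.6. Proof of Theorem 4.

*Proof.* Let $P(s)=\sum_A\mu(A)\prod_{i\in A}s_i$ and $F=(F_1,\dots,F_n)$. Conditioning on $A$ gives
$$H(x)=P(F(x)),\qquad S(x,y)=\sum_i(1-F_i(y))\,\partial_iP(F(x)).$$
The polynomials $\partial_iP$ are linearly independent, because their terms of degree $n-1$ are $\mu(\{1,\dots,n\})\prod_{k\neq i}s_k$. By Assumption 1, the functions $\partial_iP(F(\cdot))$ are linearly independent on every interval near zero.

Let $(G,\tilde\mu)$, with polynomial $\tilde P$, be an equivalent admissible model. For small $\epsilon$, solving for $1-F(y)$ at $n$ suitable points $x<\epsilon$ shows that each $1-F_i$ lies in the span of the $1-G_k$ on $[\epsilon,\bar\omega]$. The reverse inclusion holds by symmetry, and both families are linearly independent there.

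So the models have the same size, and $\mathbf 1-G=\Gamma(\mathbf 1-F)$ on $[\epsilon,\bar\omega]$ for a nonsingular matrix $\Gamma$. By linear independence, $\Gamma$ does not depend on $\epsilon$. Letting $v\to0$ gives $\Gamma\mathbf 1=\mathbf 1$.

Equality of $H$ and Assumption 1 imply the polynomial identity $P(\mathbf 1-s)=\tilde P(\mathbf 1-\Gamma s)$. Its terms of degree $n$ give
$$\mu(\{1,\dots,n\})\prod_is_i=\tilde\mu(\{1,\dots,n\})\prod_i(\Gamma s)_i.$$
By unique factorization, $\Gamma$ has one nonzero entry in each row and column. Since $\Gamma\mathbf 1=\mathbf 1$, it is a permutation matrix. After relabeling, $G=F$ and $\tilde P=P$, so $\tilde\mu=\mu$. □
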